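# Linear convergence of Sobolev gradients for almost every source in elliptic problems with monotone Hölder nonlinearities

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider the Sobolev gradient iteration for reaction–diffusion problems whose reaction term is nondecreasing and globally $\gamma$-Hölder continuous. The known global error estimates are of power order. We prove that on any bounded domain of dimension $d\ge2$, for almost every source in $L^2$ in the sense of prevalence, the iteration with a sufficiently small constant stepsize converges linearly from every initial guess. The stepsize bound and the rate depend on the source. Minimizing over the span of the previous gradients makes the convergence superlinear. If the domain and the diffusion coefficient are smooth, the same holds for almost every source in $C^s$ with $0<s<2\gamma/(1-\gamma)$. For $\gamma\le1/3$ this bound on $s$ is optimal.

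**Keywords.** Sobolev gradients, non-Lipschitz nonlinearity, linear convergence, prevalence

## 1 Introduction

The Sobolev gradient method [9, 19] solves a nonlinear elliptic problem by steepest descent in a Sobolev inner product. Its attraction is that every step inverts the same linear operator. For monotone Lipschitz nonlinearities it converges linearly, at a mesh-independent rate. We ask what remains of this for

$$-\mathrm{div}(k\nabla u)+q(x,u)=g,\qquad u_{|\partial\Omega}=0,\tag{1.1}$$

when $q(x,\cdot)$ is nondecreasing but only Hölder continuous with exponent $0<\gamma<1$. Examples are reactions of fractional order and Cantor's function.

Karátson [16] proved that the smallest error in the first $n$ steps is $O(n^{-\gamma/(\gamma+1)})$, while his experiments showed linear convergence. He obtained a local linear rate for planar problems with $g>0$ and $q$ singular only at $u=0$, assuming positivity and an integral bound for the iterates. The later estimates of Chen, Kelley and Wang [4, 5] for Hölder gradients, which use ideas of Nesterov [18], are also of power order. The fastest gives $O(\varepsilon^{-2(1-\gamma)/(1+3\gamma)}\log\frac1\varepsilon)$ steps for accuracy $\varepsilon$.

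We show that failure of linear convergence is exceptional. Fix a bounded domain of dimension $d\ge2$, a bounded uniformly positive $k$, and any $q$ that is measurable in $x$ and nondecreasing and uniformly $\gamma$-Hölder in $u$. Then, **for almost every $g\in L^2(\Omega)$, the unmodified iteration with a sufficiently small constant stepsize converges globally and linearly** (Theorem 5.1). Here "almost every" is meant in the sense of prevalence [15], and the rate depends on $g$. The same rate holds in every conforming finite element space, down to a multiple of the best approximation error. A variant with exact minimization over the span of the previous gradients converges superlinearly.

For smooth $k$ and $\partial\Omega$, one may replace $L^2$ by $C^s$ with $0<s<2\gamma/(1-\gamma)$. For $\gamma\le1/3$ this range is exact: for all larger $s$, including the endpoint, there is an open set of sources for which no constant stepsize is globally convergent for the model problem $-\Delta u+|u|^{\gamma-1}u=g$ (Theorem 5.2). For $C^1$ sources the threshold is thus $\gamma=1/3$.

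The proof shows that the energy has a quadratic upper bound at its minimizer. A continuous convex functional on a Hilbert space has such a bound locally at a dense set of points [2, 8], but convexity alone does not give it for almost every right-hand side, even on the real line (Remark 3.2). We add to $g$ a random series with contributions on all spatial scales, and pass through a sequence of averaged equations, one scale at a time.

The idea that rough perturbations smooth a nonlinearity comes from regularization by noise for ODEs. See Catellier and Gubinelli [3], Gerencsér [11] and, for its use with prevalence, Galeati and Gubinelli [10]. Our use of a Poincaré inequality in the random coefficients is borrowed from stochastic homogenization [13].

## 2 The problem and its nondegenerate sources

Throughout, $\Omega\subset\mathbf R^d$ is a bounded domain and $d\ge2$.

**Assumptions 2.1.**

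(i) $k\in L^\infty(\Omega)$ and $\operatorname{ess\,inf}k>0$;

(ii) $q(x,\xi)$ is measurable in $x$, continuous and nondecreasing in $\xi$, and $q(\cdot,0)\in L^2(\Omega)$;

(iii) for some $c_q>0$ and $0\le\gamma<1$,
$$|q(x,\xi)-q(x,\tilde\xi)|\le c_q|\xi-\tilde\xi|^\gamma\qquad(\forall x\in\Omega,\ \xi,\tilde\xi\in\mathbf R).$$

For $\gamma=0$, condition (iii) only says that $q(x,\cdot)$ has oscillation at most $c_q$.

We equip $H_0^1(\Omega)$ with $\langle u,v\rangle:=\int_\Omega k\nabla u\cdot\nabla v$ and the induced norm $\|\cdot\|$. Lebesgue norms are written $\|\cdot\|_p$. Let $L:=-\mathrm{div}(k\nabla\,\cdot)$ with Dirichlet conditions and $G:=L^{-1}$. For $g\in H^{-1}(\Omega)$, the energy and its Sobolev gradient are

$$\phi(u):=\tfrac12\|u\|^2+\int_\Omega\int_0^{u(x)}q(x,t)\,dt\,dx-g(u),\qquad F(u):=\phi'(u)=u+G\big(q(\cdot,u)-g\big).$$

The operator $F$ is continuous and uniformly monotone with constant 1. Hence (1.1) has a unique weak solution $u^*$, which minimizes $\phi$ and depends continuously on $g$. Moreover,

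$$\phi(u^*+v)-\phi(u^*)=\tfrac12\|v\|^2+B(v),\tag{2.1}$$

where
$$B(v):=\int_\Omega\int_0^{v(x)}\big(q(x,u^*+t)-q(x,u^*)\big)\,dt\,dx$$
is convex and nonnegative.

We shall use the usual comparison principle. If $\bar u\in H^1(\Omega)$ is a weak supersolution and $(u^*-\bar u)_+\in H_0^1(\Omega)$, then testing with this function gives $u^*\le\bar u$. The same applies to subsolutions.

In place of the derivative of $q$ we use the quotients

$$D_\lambda q(x,\xi):=\frac{q(x,\xi+\lambda)-q(x,\xi-\lambda)}{2\lambda}\qquad(\lambda>0).$$

**Definition 2.1** A source $g$ is *nondegenerate* if for every $\varepsilon>0$ there is $C_\varepsilon\ge0$ such that

$$\int_\Omega D_\lambda q(x,u^*)\,v^2\le\varepsilon\|v\|^2+C_\varepsilon\|v\|_2^2\qquad(\forall\lambda>0,\ v\in H_0^1(\Omega)).\tag{2.2}$$

**Proposition 2.1** *Inequality* (2.2) *implies* $B(v)\le32\big(\varepsilon\|v\|^2+C_\varepsilon\|v\|_2^2\big)$ *for all* $v\in H_0^1(\Omega)$.

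PROOF. We use Maz'ya's truncation [17]. For $n\in\mathbf Z$ let $v_n:=\min\{(|v|-2^{n-2})_+,\,2^{n-2}\}$. Then $\sum_n\|v_n\|^2=\|v\|^2$ and $\sum_nv_n^2\le v^2$. Where $2^{n-1}<|v|\le2^n$, the inner integral in $B(v)$ is at most
$$2\cdot4^nD_{2^n}q(x,u^*)=32\,D_{2^n}q(x,u^*)\,v_n^2.$$
Apply (2.2) to each $v_n$ and sum. ∎

**Example.** Suppose that $q$ is $C^1$ for $\xi\ne0$ with $|\partial_\xi q|\le c|\xi|^{\gamma-1}$, where $\gamma>0$. Then $D_\lambda q\le C|\xi|^{\gamma-1}$ for all $\lambda$. By Hölder's inequality and Sobolev interpolation, $g$ is nondegenerate whenever $|u^*|^{\gamma-1}\in L^r(\Omega)$ for some $r>d/2$. For $d=2$ this is the conclusion of [16, Corollary 5.1]. In that situation our results give global linear convergence without the assumptions on the iterates made there.

## 3 Steepest descent in Hilbert space under a one-point condition

Let $H$ be a real Hilbert space and $\phi\in C^1(H)$. Assume that $F:=\phi'$ satisfies $\langle F(u)-F(v),u-v\rangle\ge m\|u-v\|^2$ with $m>0$. Let $u^*$ be the minimizer of $\phi$, and write $e_n:=\|u_n-u^*\|$ for the errors of an iteration. We replace Lipschitz continuity of $F$ by

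$$\phi(u)-\phi(u^*)\le\tfrac M2\|u-u^*\|^2\qquad(\forall u\in H).\tag{3.1}$$

This condition and its consequence (3.2) are known in optimization, see [14].

**Theorem 3.1** *Let* (3.1) *hold and* $0<\alpha\le1/M$. *Let $P$ be the orthogonal projection onto a closed subspace $V$. For any $u_0\in V$, the iteration $u_{n+1}:=u_n-\alpha PF(u_n)$ satisfies*

$$e_n^2\le(1-\alpha m)^ne_0^2+\frac{\operatorname{dist}(u^*,V)^2}{\alpha m}.$$

PROOF. Convexity and (3.1) give
$$\phi(u)+\langle F(u),u^*+w-u\rangle\le\phi(u^*+w)\le\phi(u^*)+\tfrac M2\|w\|^2.$$
With $w=F(u)/M$ and $\phi(u)-\phi(u^*)\ge\frac m2\|u-u^*\|^2$, this becomes

$$\langle F(u),u-u^*\rangle\ge\tfrac m2\|u-u^*\|^2+\tfrac1{2M}\|F(u)\|^2.\tag{3.2}$$

Hence $\|u-\alpha F(u)-u^*\|^2\le(1-\alpha m)\|u-u^*\|^2$. Since
$$u_{n+1}-u^*=P\big(u_n-\alpha F(u_n)-u^*\big)-(I-P)u^*,$$
we get $e_{n+1}^2\le(1-\alpha m)e_n^2+\operatorname{dist}(u^*,V)^2$, and the claim follows by induction. ∎

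**Remark 3.1** For $V=H$ one need not know $M$. By (3.2), $me_n\le\|F(u_n)\|\le2Me_n$. So $\alpha\le1/M$ implies the computable inequality
$$\|F(u_n)\|\le\tfrac2{\alpha m}(1-\alpha m)^{n/2}\|F(u_0)\|.$$
Start with $\alpha=1/(2m)$, and restart with $\alpha/2$ whenever it is violated. After finitely many restarts it holds for all $n$, which is linear convergence.

**Remark 3.2** Let $H=\mathbf R$ and $F(u)=u+q(u)-g$, with $q$ Cantor's function. The Lipschitz map $g\mapsto u^*$ sends a set of measure 1 onto the Cantor set, so its derivative vanishes a.e. on that set. For these $g$ the bound $|F(u)|\le2M|u-u^*|$, and hence (3.1), fails for every $M$.

In the next two theorems $m=1$ and $B$ is defined by (2.1). Thus $B$ is convex and nonnegative, and $F(u^*+v)=v+B'(v)$. The *iteration with memory* starts from a finite-dimensional subspace $S_0$ and sets

$$u_n:=\operatorname{argmin}_{S_n}\phi,\qquad S_{n+1}:=S_n+\mathbf R\,F(u_n).\tag{3.3}$$

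For quadratic $\phi$ and $S_0=\{0\}$ this is the conjugate gradient method, for which the following result is classical [21].

**Theorem 3.2** *Let $|\cdot|$ be a norm on $H$ in which weakly null sequences tend to zero. Assume that for every $\varepsilon>0$ there is $C_\varepsilon\ge0$ with $B(v)\le\varepsilon\|v\|^2+C_\varepsilon|v|^2$ for all $v$. Then* (3.3) *satisfies $e_{n+1}\le\omega_ne_n$ with $\omega_n\to0$.*

PROOF. The assumptions give $|v|\le C\|v\|$, so (3.1) holds with some $M$. Let $S$ be the closure of $\bigcup S_n$. By uniform convexity, $u_n$ converges to the minimizer of $\phi$ on $S$. The vectors $F(u_n)$ therefore converge. They are also pairwise orthogonal, because $F(u_n)\perp S_n$. So their limit is zero and $u^*\in S$.

Let $\delta_n:=\operatorname{dist}(u^*,S_{n+1})$. By (3.1), $e_{n+1}^2\le M\delta_n^2$. If some $\delta_n$ vanishes, we are done. Otherwise write the component of $u^*$ orthogonal to $S_{n+1}$ as $\delta_nz_n$ with $\|z_n\|=1$. Since $z_n\in S$ and $z_n\perp S_{n+1}$, the sequence $z_n$ is weakly null. Hence
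$$\mu_n:=\inf_{\varepsilon>0}\big(\varepsilon+C_\varepsilon|z_n|^2\big)\to0.$$

Put $v_n:=u_n-u^*$. As $z_n$ is orthogonal to $u_n$ and $F(u_n)$, we have $\delta_n=\langle B'(v_n),z_n\rangle$. For every $t>0$, convexity gives

$$t\delta_n\le B(v_n+tz_n)\le\tfrac12B(2v_n)+\tfrac12B(2tz_n)\le Me_n^2+2\mu_nt^2.$$

Thus $\delta_n^2\le8M\mu_ne_n^2$, and we may take $\omega_n=M\sqrt{8\mu_n}$. ∎

Under a symmetry assumption, (3.1) is also necessary for global convergence at any rate.

**Theorem 3.3** *Let $B$ be weakly sequentially continuous, with $B(v)=o(\|v\|^2)$ as $\|v\|\to\infty$. Assume that for some $c>0$,*
$$B(w+v)+B(w-v)\ge cB(v)\qquad(\forall v,w\in H).$$
*If* (3.1) *fails for every $M$, then the iteration $u_{n+1}=u_n-\alpha F(u_n)$ has a nonconstant orbit of period two for every $0<\alpha<2$. For $\alpha\ge2$ its errors never decrease.*

PROOF. The last claim follows from $\langle u_{n+1}-u^*,u_n-u^*\rangle\le(1-\alpha)e_n^2$. For $0<\alpha<2$ put

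$$K(v):=\min_w\big(\|w\|^2+B(w+v)+B(w-v)\big),\qquad\Gamma(v):=K(v)-\big(\tfrac2\alpha-1\big)\|v\|^2.$$

The functional $\Gamma$ is weakly sequentially upper semicontinuous. It tends to $-\infty$ as $\|v\|\to\infty$, as one sees by taking $w=0$. So it has a maximizer $\bar v$. We have $\Gamma(0)=0$, whereas $K\ge cB$ and the failure of (3.1) give $\sup\Gamma>0$. Hence $\bar v\ne0$.

Let $\bar w$ realize $K(\bar v)$. The function $K$ is convex, and at $\bar v$ it is touched from above by the differentiable function obtained by fixing $w=\bar w$. So $K$ has the same derivative there. For $u^\pm:=u^*+\bar w\pm\bar v$, stationarity in $w$ and $v$ reads

$$F(u^+)+F(u^-)=0,\qquad F(u^+)-F(u^-)=\tfrac4\alpha\bar v.$$

Therefore $u^\pm-\alpha F(u^\pm)=u^\mp$. ∎

## 4 The iteration in the Sobolev space and in finite element subspaces

For problem (1.1), steepest descent with constant stepsize is

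$$u_{n+1}:=u_n-\alpha F(u_n)=(1-\alpha)u_n+\alpha\,G\big(g-q(\cdot,u_n)\big).\tag{4.1}$$

This is the weighted Sobolev gradient iteration of [16]. The version with memory (3.3) also applies $G$ once per step, and adds a convex minimization over $S_n$.

In a finite element space $V_h\subset H_0^1(\Omega)$ one takes $u_0\in V_h$ and $u_{n+1}:=u_n-\alpha z_n$, where $z_n\in V_h$ solves

$$\int_\Omega k\nabla z_n\cdot\nabla v=\int_\Omega\big(k\nabla u_n\cdot\nabla v+q(x,u_n)v\big)-g(v)\qquad(\forall v\in V_h).\tag{4.2}$$

The integrals are taken exactly. Then $z_n$ is the orthogonal projection of $F(u_n)$ onto $V_h$, so Theorem 3.1 covers both (4.1) and (4.2), with $m=1$.

Condition (3.1) survives a change to an equivalent inner product. Our linear convergence results therefore also hold, with other constants, for preconditioning by the Laplacian.

## 5 Convergence estimates

A Borel set $\mathcal G$ in a Banach space $X$ is *prevalent* [15] if there is a compactly supported Borel probability measure $\nu$ on $X$ such that $\nu(\mathcal G-g_0)=1$ for every $g_0\in X$. We then say that *almost every* $g\in X$ belongs to $\mathcal G$. Prevalent sets are dense and stable under countable intersections. In finite dimensions, prevalence means full Lebesgue measure.

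**Assumption 5.1.** The space $X$ of sources and its index $s$ are one of the following:

(A) $X=L^r(\Omega)$ with $2\le r\le\infty$, where $\gamma>0$ and $s:=0$;

(B) $X=C^s(\overline\Omega)$ with $0<s<2\gamma/(1-\gamma)$, where $\partial\Omega\in C^\infty$ and $k\in C^\infty(\overline\Omega)$;

(C) $X=H^{-1}(\Omega)$, where $\gamma\ge0$ and $s:=-1$.

In each case $s+2<2/(1-\gamma)$.

### 5.1 Random perturbations of the source

Let Assumptions 2.1 and 5.1 hold. Constants $C$ may depend on $\Omega,k,\gamma,c_q,X$ and on fixed exponents. They do not depend on the source, the scale, $\lambda$ or the random variables.

#### 5.1.1 Auxiliary estimates

We use three standard facts. The first two hold on any bounded domain.

- The semigroup $e^{-tL}$ satisfies $e^{-tL}1\le1$ and has a kernel with $0\le K_t(x,y)\le Ct^{-d/2}e^{-c|x-y|^2/t}$ [7, Section 3.2].
- We have $\|Gf\|_\infty\le C\|f\|_r$ for each $r>d/2$ [12, Theorem 8.16].
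- If $Z$ is a locally Lipschitz, square integrable function of finitely many independent variables with the Laplace density $\frac12e^{-|t|}$, then $\operatorname{Var}Z\le4\,\mathbb E|\nabla Z|^2$ [1].

Write $[Z]_p:=(\mathbb E|Z|^p)^{1/p}$. For Lipschitz $Z$ and $p\ge2$, the third fact implies

$$[Z-\mathbb EZ]_p\le\sqrt{4+p^2}\;\big[\,|\nabla Z|\,\big]_p.\tag{5.1}$$

Indeed, let $\mathbb EZ=0$. Applying that fact to $|Z|^{p/2}$ and using Cauchy–Schwarz, we obtain
$$\mathbb E|Z|^p\le\mathbb EZ^2\;\mathbb E|Z|^{p-2}+p^2\,\mathbb E\big(|Z|^{p-2}|\nabla Z|^2\big).$$
Now use $\mathbb EZ^2\le4\,\mathbb E|\nabla Z|^2$ and Hölder's inequality.

We write $\preceq$ for inequalities of quadratic forms on $H_0^1(\Omega)$. Thus $Y\preceq W+\kappa L$ means $\int Yv^2\le\int Wv^2+\kappa\|v\|^2$ for all $v$.

**Lemma 5.1** *Let $\kappa>0$, let $W,Y\in L^\infty(\Omega)$ be nonnegative, and put $R:=(\kappa L+W)^{-1}$.*

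(a) *$R$ has a nonnegative kernel bounded by that of $\kappa^{-1}G$, and $RW\le1$.*

(b) *For $f\in L^\infty(\Omega)$, $p\ge2$ and $\rho>0$, with $C$ independent of $W$ and $\kappa$,*
$$\|Rf\|_\infty\le C\rho^{-d/p}\|Rf\|_p+\kappa^{-1}\rho^2\|f\|_\infty.$$

(c) *If $RY\le c$, then $Y\preceq c\,(W+\kappa L)$.*

PROOF. Part (a) follows from the weak maximum principle.

For (b) let $A:=L+W/\kappa$. Then
$$Rf=e^{-\rho^2A}Rf+\kappa^{-1}\int_0^{\rho^2}e^{-tA}f\,dt.$$
The kernel of $e^{-tA}$ lies between $0$ and $K_t$. So $e^{-tA}$ is a contraction on $L^\infty$, and its norm from $L^p$ to $L^\infty$ is at most $Ct^{-d/(2p)}$.

For (c), the operator $Y^{1/2}RY^{1/2}$ has a symmetric nonnegative kernel. Schur's test with the function $Y^{1/2}$ bounds its $L^2$ norm by $c$. Cauchy–Schwarz for the form of $\kappa L+W$ now gives
$$\Big(\int Yv^2\Big)^2\le\Big(\kappa\|v\|^2+\int Wv^2\Big)\int Yv\,R(Yv)\le c\Big(\kappa\|v\|^2+\int Wv^2\Big)\int Yv^2.\qquad∎$$

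The next lemma supplies the functions from which the perturbation is built.

**Lemma 5.2** *Let $0<\eta<1$. There are $c_0,C>0$ such that for each $0<\rho\le1$ one can find at most $C\rho^{-d}$ functions $\varphi_i\in H_0^1(\Omega)$ satisfying:*

(P1) $\varphi_i\ge0$ *and* $\sum_i\varphi_i\le1$;

(P2) $\|G\varphi_i\|_\infty\le C\rho^{2-\eta}$;

(P3) $G1_\Sigma\le C\rho^2$, *where* $\Sigma:=\{x:\varphi_i(x)<c_0\text{ for all }i\}$;

(P4) $\|L\sum_it_i\varphi_i\|_X\le C\rho^{-2-s}\max_i|t_i|$ *for all real* $t_i$.

PROOF. In cases (A) and (C), let $Q_i$ be the cubes of a grid of side $\rho$ that meet $\Omega$, and put
$$\varphi_i:=(I+\rho^2L)^{-1}1_{Q_i\cap\Omega}.$$
Then (P1) is the maximum principle. Further, $\|\varphi_i\|_r\le\rho^{d/r}$, which for $r=d/(2-\eta)$ gives (P2).

For $h=\sum t_i\varphi_i$ we have $\rho^2Lh=\sum t_i1_{Q_i}-h$, so $\|Lh\|_\infty\le2\rho^{-2}\max|t_i|$. Together with $\|h\|^2=\int hLh$, this gives (P4) in both cases.

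The sum $\Theta:=\sum\varphi_i$ satisfies $\rho^2L\Theta=1-\Theta$, hence $G1_{\{\Theta<1/2\}}\le2\rho^2$. Now use $(I+\rho^2L)^{-1}=\int_0^\infty e^{-t}e^{-t\rho^2L}dt$ and the Gaussian bound. They show that the cubes at distance more than $\ell\rho$ from $x$ contribute at most $C/\ell^2$ to $\Theta(x)$. Fix $\ell$ so that this is at most $1/4$. If $\Theta(x)\ge1/2$, one of the boundedly many remaining cubes has $\varphi_i(x)\ge c_0$. This proves (P3).

In case (B), take a nonnegative $\chi\in C_c^\infty(\mathbf R^d)$ with $\chi\ge c_0$ on $[0,1]^d$ and $\sum_{i\in\mathbf Z^d}\chi(\cdot-i)\le1$. Let the $\varphi_i$ be those functions $\chi(x/\rho-i)$ that are supported in $\Omega$. Properties (P1) and (P4) are immediate, and (P2) follows as before.

The set $\Sigma$ lies within distance $C\rho$ of $\partial\Omega$. The function $\zeta:=G1$ is smooth up to the boundary, and $|\nabla\zeta|\ge c>0$ near $\partial\Omega$ by Hopf's lemma. Hence
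$$L\big(\rho^2(1-e^{-\zeta/\rho})\big)=\big(\rho+k|\nabla\zeta|^2\big)e^{-\zeta/\rho}\ge c'1_\Sigma$$
with $c'>0$, which gives (P3). ∎

#### 5.1.2 The averaged problems

Choose $\theta$ with $s+2<\theta<2/(1-\gamma)$, and define $\eta>0$ by $6\eta:=2-\theta(1-\gamma)$. For $j\ge1$ put

$$\rho_j:=2^{-j},\quad a_j:=\rho_j^\theta,\quad\kappa_j:=\rho_j^\eta,\qquad\text{so that}\qquad a_j^{\gamma-1}\rho_j^2=\kappa_j^6.\tag{5.2}$$

This identity says that, for oscillations of amplitude $a_j$ and length $\rho_j$, reaction is weak compared with diffusion.

Let $\varphi_{j,i}$ and $\Sigma_j$ be given by Lemma 5.2 with $\rho=\rho_j$. With independent Laplace variables $\tau_{j,i}$, set

$$h_j:=a_j\sum_i\tau_{j,i}\varphi_{j,i},\qquad T_j:=\max_i|\tau_{j,i}|.$$

Then $\mathbb E|h_j(x)|\le a_j$ and $\|h_j\|_\infty\le a_jT_j$. Also $[T_j]_p\le C\rho_j^{-d/p}$ for each finite $p\ge1$. Taking $p$ large and using (P4), we see that $\sum_j\mathbb E\|Lh_j\|_X<\infty$. For any fixed $g_0\in X$ we can therefore define, almost surely,

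$$g:=g_0+\sum_{j\ge1}Lh_j\in X,\qquad g_j:=g_0+\sum_{l<j}Lh_l.\tag{5.3}$$

At level $j$ we keep the coarse part $g_j$ of the source and average the nonlinearity over the finer scales:

$$q_j(x,\xi):=\mathbb E\,q\Big(x,\ \xi+\sum_{l\ge j}h_l(x)\Big).$$

These deterministic functions satisfy Assumptions 2.1 with the same $c_q$ and $\gamma$, and

$$q_j(x,\xi)=\mathbb E\,q_{j+1}\big(x,\xi+h_j(x)\big).\tag{5.4}$$

Moreover, $|q_j-q|\le C$ and $q_j(x,\cdot)\to q(x,\cdot)$ pointwise. By monotonicity and continuity, the convergence is locally uniform in $\xi$.

**Lemma 5.3** *For $x\notin\Sigma_j$ the function $q_j(x,\cdot)$ is $C^2$. With $D_0q_j:=\partial_\xi q_j$, we have for all $\lambda\ge0$*

$$0\le D_\lambda q_j\le Ca_j^{\gamma-1},\qquad|\partial_\xi D_\lambda q_j|\le\frac{D_\lambda q_j}{c_0a_j}.$$

*In particular, $D_\lambda q_j(x,\xi+t)\le e^{|t|/(c_0a_j)}D_\lambda q_j(x,\xi)$.*

PROOF. Some variable $\tau_{j,i}$ enters $h_j(x)$ with a coefficient $b\in[c_0a_j,a_j]$. Integrating first over all other variables, we obtain $q_j(x,\cdot)=\pi_b*\tilde q$. Here $\pi_b(t)=e^{-|t|/b}/(2b)$, and $\tilde q$ is continuous, nondecreasing and satisfies (iii). The atomless measure $d\tilde q$ gives mass at most $c_qb^\gamma$ to each interval of length $b$. Since $\partial_\xi q_j=\pi_b*d\tilde q$ and $|\pi_b'|=\pi_b/b$ off the origin, the claims follow for $\lambda=0$. For $\lambda>0$, average over $[\xi-\lambda,\xi+\lambda]$. ∎

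Let $w_j\in H_0^1(\Omega)$ solve the averaged problem

$$Lw_j+q_j(x,w_j)=g_j,$$

and put $W_j^\lambda:=1_{\Omega\setminus\Sigma_j}D_\lambda q_j(x,w_j)$. These functions depend only on the variables of levels below $j$. The pointwise bound $W_j^\lambda\le Ca_j^{\gamma-1}$ blows up as $j\to\infty$. We show that the corresponding quadratic forms remain bounded.

#### 5.1.3 Passing from one scale to the next

In this subsection we fix $j$ and condition on the variables of levels below $j$. Thus $\mathbb E$ and $\mathbb P$ refer only to the $\tau_{j,i}$. We drop the index $j$ from $\rho,a,\kappa,\varphi_{j,i}$. Put

$$\tilde w:=w_j+h_j,\qquad\Omega':=\Omega\setminus(\Sigma_j\cup\Sigma_{j+1}),$$

$$f:=q_{j+1}(x,\tilde w)-q_j(x,w_j),\qquad Y^\lambda:=1_{\Omega'}D_\lambda q_{j+1}(x,\tilde w).$$

Then $f$ is the residual of $\tilde w$ in the next averaged problem:

$$L\tilde w+q_{j+1}(x,\tilde w)=g_{j+1}+f.\tag{5.5}$$

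By (5.4), $\mathbb Ef=0$ and $\bar Y^\lambda:=\mathbb EY^\lambda=1_{\Omega'}W_j^\lambda$. We measure the fluctuations by

$$R^\lambda:=(\kappa L+\bar Y^\lambda)^{-1},\qquad y^\lambda:=R^\lambda(Y^\lambda-\bar Y^\lambda),\qquad z:=R^0f.$$

Under the conditioning, $R^\lambda$ is deterministic. Since $R^\lambda\bar Y^\lambda\le1$, the next estimate needs no information on the earlier levels.

**Lemma 5.4** *For each $p\ge2$ and all $\lambda\ge0$,*

$$\mathbb P\big(\|y^\lambda\|_\infty>\kappa\big)+\mathbb P\big(\|z\|_\infty>\kappa a\big)\le C\rho^{-d}\kappa^p.$$

PROOF. We omit the superscript $\lambda$. For fixed $x$ let $Z:=(RY)(x)$ and $Z_i:=R(Y\varphi_i)(x)\ge0$. By (P1), $\sum_iZ_i\le Z$. By Lemmas 5.1(a) and 5.3, (P2) and (5.2),
$$Z_i\le C\kappa^{-1}a^{\gamma-1}\rho^{2-\eta}=C\kappa^4.$$
Therefore

$$\sum_iZ_i^2\le C\kappa^4Z.\tag{5.6}$$

Lemma 5.3 also gives $|\partial Z/\partial\tau_{j,i}|\le CZ_i$, and Lemma 5.1(a) gives $\mathbb EZ\le1$. As $y(x)=Z-\mathbb EZ$, inequalities (5.1) and (5.6) yield
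$$[y(x)]_p^2\le C\kappa^4[Z]_p\le C\kappa^4\big(1+[y(x)]_p\big).$$
Hence $[y(x)]_p\le C\kappa^2$ and $[Z]_p\le C$.

Integrate the $p$-th moment over $x$ and apply Lemma 5.1(b), noting that $\kappa^{-1}\rho^2\|Y-\bar Y\|_\infty\le C\kappa^5$. We obtain

$$\big[\,\|y\|_\infty\big]_p\le C\rho^{-d/p}\kappa^2.\tag{5.7}$$

Now let $\lambda=0$ and split $z=z_1+z_2$ with $z_1:=R(1_{\Omega'}f)$. Then $\mathbb Ez_1(x)=0$ and $\partial z_1(x)/\partial\tau_{j,i}=aZ_i$. So (5.1) and (5.6) give $[z_1(x)]_p\le Ca\kappa^2$.

By (5.4) and the Hölder condition, $\|f\|_\infty\le Ca^\gamma(1+T_j)$. Thus
$$\kappa^{-1}\rho^2\|f\|_\infty\le Ca\kappa^5(1+T_j).$$
This controls the last term of Lemma 5.1(b) for $z_1$. It also controls $z_2$, because (P3) gives $\|z_2\|_\infty\le C\kappa^{-1}\rho^2\|f\|_\infty$. Using $[T_j]_p\le C\rho^{-d/p}$, we conclude that

$$\big[\,\|z\|_\infty\big]_p\le C\rho^{-d/p}a\kappa^2.\tag{5.8}$$

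Apply Markov's inequality to (5.7) and (5.8). ∎

**Lemma 5.5** *There is a deterministic $j_*$ with the following property. If $j\ge j_*$, $\|y^0\|_\infty\le\kappa$ and $\|z\|_\infty\le\kappa a$, then*

$$\|w_{j+1}-\tilde w\|_\infty\le10\kappa a.$$

PROOF. We omit the superscript $0$ and take $j$ so large that $\kappa\le1/2$. Put

$$b:=2\kappa a,\qquad\psi^\pm:=-\kappa z\pm b(4-\kappa y).$$

Then $3b\le\pm\psi^\pm\le5b$. The definitions of $z$ and $y$ read $\kappa Lz=f-\bar Yz$ and $\kappa Ly=Y-\bar Y(1+y)$. Hence, in the weak sense,

$$L\psi^\pm=-f+\bar Yz\mp bY\pm b\bar Y(1+y).$$

By monotonicity and Lemma 5.3,

$$\pm\big(q_{j+1}(x,\tilde w+\psi^\pm)-q_{j+1}(x,\tilde w)\big)\ge3b\,e^{-3b/(c_0a_{j+1})}\,Y\ge bY$$

for $j\ge j_*$, since $b/a_{j+1}\to0$. Outside $\Omega'$ this only uses monotonicity, because $Y=0$ there. Combining these relations with (5.5), we find

$$\pm\big(L(\tilde w+\psi^\pm)+q_{j+1}(x,\tilde w+\psi^\pm)-g_{j+1}\big)\ge\bar Y\big(b(1+y)\pm z\big)\ge0.$$

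Since $\tilde w+\psi^\pm\mp4b\in H_0^1(\Omega)$, comparison gives $\tilde w+\psi^-\le w_{j+1}\le\tilde w+\psi^+$. ∎

#### 5.1.4 Summation over the scales

**Proposition 5.1** *Let $g_0\in X$, let $g$ be the random source* (5.3), *and let $u^*$ solve* (1.1). *There is a random index $J$, with $\mathbb P(J>j)\le C_N2^{-Nj}$ for every $N\ge1$, such that almost surely*

$$D_\lambda q(\cdot,u^*)\preceq C\big(a_j^{\gamma-1}+\kappa_jL\big)\qquad(\forall\lambda>0,\ j\ge J).\tag{5.9}$$

*In particular, $g$ is almost surely nondegenerate.*

PROOF. Let $\Lambda_j:=\{0,a_1,\dots,a_j\}$. Call level $j$ *good* if $\|z\|_\infty\le\kappa_ja_j$ and $\|y^\lambda\|_\infty\le\kappa_j$ for all $\lambda\in\Lambda_j$. By Lemma 5.4 with $p=(d+N+1)/\eta$, level $j$ fails to be good with probability at most $C_N2^{-Nj}$. Let $J\ge j_*$ be the first index from which on all levels are good. It has the stated tail bound.

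Let $j\ge J$ and $\lambda\in\Lambda_j$. Then $R^\lambda Y^\lambda=R^\lambda\bar Y^\lambda+y^\lambda\le1+\kappa_j$. Lemma 5.1(c), applied to this bound and to (P3), gives

$$Y^\lambda\preceq(1+\kappa_j)\big(W_j^\lambda+\kappa_jL\big),\qquad1_{\Sigma_j}\preceq C\rho_j^2L.$$

Lemmas 5.3 and 5.5 give the pointwise bound
$$W_{j+1}^\lambda\le e^{C\kappa_j}Y^\lambda+Ca_j^{\gamma-1}1_{\Sigma_j}.$$
In view of (5.2), these inequalities imply

$$W_{j+1}^\lambda\preceq e^{C\kappa_j}\big(W_j^\lambda+C\kappa_jL\big).$$

The $\kappa_j$ decrease geometrically and the sets $\Lambda_j$ increase. Iterating, we obtain

$$W_l^\lambda\preceq C\big(W_j^\lambda+\kappa_jL\big)\qquad(l\ge j\ge J,\ \lambda\in\Lambda_j).\tag{5.10}$$

We claim that for all $j\ge J$ and $n\ge1$,

$$W_l^{a_n}\preceq C\big(a_j^{\gamma-1}+\kappa_jL\big)\qquad(l\ge\max\{j,n\}).\tag{5.11}$$

For $n\le j$ this follows from (5.10) and $W_j^{a_n}\le Ca_j^{\gamma-1}$. For $n>j$, first apply (5.10) with $\lambda=0$ from level $j$ to level $n$. Then use $W_n^{a_n}\le e^{1/c_0}W_n^0$, which follows from Lemma 5.3. Finally apply (5.10) with $\lambda=a_n$ from level $n$ to level $l$.

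Now let $l\to\infty$. Uniform monotonicity and dominated convergence give

$$\|w_l-u^*\|\le C\big(\|g_l-g\|_{H^{-1}}+\|q_l(\cdot,u^*)-q(\cdot,u^*)\|_2\big)\to0.$$

Fix $\lambda=a_n$. Along a subsequence, $D_\lambda q_l(x,w_l)\to D_\lambda q(x,u^*)$ a.e. Moreover,

$$D_\lambda q_l(\cdot,w_l)\le W_l^\lambda+C\lambda^{\gamma-1}1_{\Sigma_l}\preceq W_l^\lambda+C\lambda^{\gamma-1}\rho_l^2L.$$

Fatou's lemma and (5.11) prove (5.9) for $\lambda=a_n$.

If $a_{n+1}<\lambda\le a_n$, monotonicity gives $D_\lambda q\le2^\theta D_{a_n}q$. If $\lambda>a_1$, then $D_\lambda q\le C$. So (5.9) holds for all $\lambda>0$. Since $\kappa_j\to0$, it implies (2.2). ∎

### 5.2 The convergence result

**Theorem 5.1** *Let $\Omega\subset\mathbf R^d$, $d\ge2$, be a bounded domain, and let Assumptions 2.1 and 5.1 hold. Then almost every $g\in X$ is nondegenerate. For each nondegenerate $g$ there is $M\ge1$ such that the errors $e_n=\|u_n-u^*\|$ have the following properties.*

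(a) *For $0<\alpha\le1/M$ and every $u_0\in H_0^1(\Omega)$, iteration* (4.1) *satisfies*
$$e_n\le(1-\alpha)^{n/2}e_0.$$

(b) *For the same $\alpha$, every $V_h\subset H_0^1(\Omega)$ and every $u_0\in V_h$, iteration* (4.2) *satisfies*
$$e_n\le(1-\alpha)^{n/2}e_0+\alpha^{-1/2}\operatorname{dist}(u^*,V_h).$$

(c) *The iteration with memory* (3.3) *satisfies $e_{n+1}\le\omega_ne_n$ with $\omega_n\to0$.*

PROOF. For fixed $\varepsilon$ and $C_\varepsilon$, condition (2.2) defines a closed set of sources, because $u^*$ depends continuously on $g$ and each $D_\lambda q$ is bounded and continuous in $\xi$. It suffices to consider $\varepsilon=1/n$ and integer $C_\varepsilon$. So the set $\mathcal G$ of nondegenerate sources is Borel in $X$.

By Proposition 5.1, the law $\nu$ of $\sum_jLh_j$ satisfies $\nu(\mathcal G-g_0)=1$ for every $g_0\in X$. It is concentrated on a separable closed subspace, so some compact set has positive measure. Conditioning $\nu$ on that set shows that $\mathcal G$ is prevalent.

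Let $g\in\mathcal G$. Proposition 2.1 and Poincaré's inequality give (3.1), so (a) and (b) follow from Theorem 3.1. Part (c) follows from Proposition 2.1 and Theorem 3.2, since $H_0^1(\Omega)$ is compactly embedded in $L^2(\Omega)$. ∎

### 5.3 Sharpness for the model problem

Let $k\equiv1$ and $q(\xi)=|\xi|^{\gamma-1}\xi$ with $0<\gamma<1$. Here convergence is decided by the weight $|u^*|^{\gamma-1}$, taken to be $+\infty$ where $u^*=0$. The same weight governs the derivative of the solution map in Christof's work [6].

**Proposition 5.2** *For this problem the following are equivalent.*

(i) *For some constant $\alpha>0$, iteration* (4.1) *converges from every initial guess.*

(ii) *For all small $\alpha>0$, it converges linearly from every initial guess.*

(iii) *There is $C$ such that $\int_\Omega|u^*|^{\gamma-1}v^2\le C\|v\|^2$ for all $v\in H_0^1(\Omega)$.*

*If* (iii) *fails, there is a nonconstant orbit of period two for every $0<\alpha<2$.*

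PROOF. Consider the quotient of $\int_0^t(q(\xi+r)-q(\xi))\,dr$ by $(|\xi|+|t|)^{\gamma-1}t^2$. It is homogeneous of degree zero and extends to a positive continuous function on $|\xi|+|t|=1$. Hence

$$c\,B(v)\le\int_\Omega(|u^*|+|v|)^{\gamma-1}v^2\le C\,B(v).\tag{5.12}$$

So (iii) implies (3.1). Conversely, replacing $v$ by $tv$ and letting $t\downarrow0$ shows that (3.1) implies (iii). Theorem 3.1 now gives (iii) ⇒ (ii), and (ii) ⇒ (i) is trivial.

It remains to check the hypotheses of Theorem 3.3. The integrand in (5.12) increases with $|v|$, and $\max\{|w+v|,|w-v|\}\ge|v|$. This gives the symmetry condition. Further, $B(v)\le C\|v\|^{1+\gamma}$. Finally, $B$ is continuous on $L^2(\Omega)$, hence weakly sequentially continuous on $H_0^1(\Omega)$. ∎

**Theorem 5.2** *Let $0<\gamma\le1/3$ and $s_0:=2\gamma/(1-\gamma)$. There is $c_*=c_*(d,\gamma)>0$ with the following property. Suppose that $g$ takes both signs in some ball contained in $\Omega$, and that*

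$$|g(x)-g(y)|\le c_*|x-y|^{s_0}\qquad(\forall x,y\in\Omega).$$

*Then, for the model problem, no constant stepsize makes* (4.1) *globally convergent. If $\partial\Omega$ is smooth, these sources contain a nonempty open subset of $C^s(\overline\Omega)$ for every $s\ge s_0$.*

PROOF. Put $\beta:=2/(1-\gamma)$, so that $\beta-2=\beta\gamma=s_0$. Choose $c>0$ so small that
$$c_*:=c^\gamma-c\beta(\beta+d-2)>0.$$
If $g(x_0)=0$, then $\bar u:=c|x-x_0|^\beta$ satisfies
$$-\Delta\bar u+\bar u^\gamma=c_*|x-x_0|^{s_0}\ge|g|.$$
Comparison with $\pm\bar u$ gives $|u^*|\le\bar u$. This holds everywhere in $\Omega$, since $u^*$ is continuous there by interior regularity. Consequently

$$|u^*(x)|^{\gamma-1}\ge c^{\gamma-1}\operatorname{dist}\big(x,\{g=0\}\big)^{-2}.$$

There is a compact cylinder in $\Omega$ with $g>0$ on one base and $g<0$ on the other. Each segment parallel to its axis and joining the bases contains a zero of $g$. So the weight has infinite integral along every such segment, and hence over the cylinder. Thus (iii) fails for a test function equal to 1 there.

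For the last claim, note that $s_0\le1$. So a small affine function vanishing at a point of $\Omega$, and all functions close to it in $C^s(\overline\Omega)$, satisfy the hypotheses. ∎

**Remark 5.1** The proof of Theorem 5.1 also gives estimates in the spirit of smoothed analysis [20]. By (5.9) one may take $M\le C4^J$. So for the random source (5.3), $M$ has finite moments of all orders, uniformly in $g_0$.

The argument is unchanged if the series starts at level $j_0\ge j_*$ and $J\ge j_0$. Then $M\le C4^{j_0}$ with probability at least $1-C2^{-j_0}$. In case (A), take $\theta$ close to $2/(1-\gamma)$. It follows that, for each $\varepsilon>0$, a perturbation of expected $L^\infty$ norm at most $\sigma$ achieves
$$M\le C_\varepsilon\,\sigma^{-(1-\gamma)/\gamma-\varepsilon}$$
with probability tending to 1 as $\sigma\to0$.

The exponent $(1-\gamma)/\gamma$ is optimal. In the model problem, $\|g\|_\infty\le\sigma$ forces $|u^*|\le\sigma^{1/\gamma}$, and then (5.12) gives $M\ge c\,\sigma^{-(1-\gamma)/\gamma}$.

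### 5.4 Concluding remarks

In dimension $d\ge2$ and for almost every source, a monotone Hölder reaction is no obstacle to linear convergence with a fixed preconditioner. No smoothness of $q$ away from a singular set is needed. For bounded continuous monotone reactions and sources in $H^{-1}$, no modulus of continuity is needed either.

The exceptional set depends on $q$ and cannot be omitted. By Proposition 5.2, for the model problem it contains every source whose solution has a dead core of positive measure. For $\gamma>1/3$ we have not determined whether the restriction $s<2\gamma/(1-\gamma)$ is necessary.

## References

[1] Bobkov, S., Ledoux, M., Poincaré's inequalities and Talagrand's concentration phenomenon for the exponential distribution, *Probab. Theory Related Fields* 107 (1997), 383–400.

[2] Borwein, J. M., Noll, D., Second order differentiability of convex functions in Banach spaces, *Trans. Amer. Math. Soc.* 342 (1994).

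[3] Catellier, R., Gubinelli, M., Averaging along irregular curves and regularisation of ODEs, *Stochastic Process. Appl.* 126 (2016), 2323–2366.

[4] Chen, X., Kelley, C. T., Wang, L., A new complexity result for strongly convex optimization with locally α-Hölder continuous gradients, arXiv:2505.03506.

[5] Chen, X., Kelley, C. T., Wang, L., Complexity of projected gradient methods for strongly convex optimization with Hölder continuous gradient terms, arXiv:2602.07961.

[6] Christof, C., Optimal control of semilinear elliptic partial differential equations with non-Lipschitzian nonlinearities, arXiv:2406.03110.

[7] Davies, E. B., *Heat Kernels and Spectral Theory*, Cambridge University Press, 1989.

[8] Fabian, M., Lipschitz smooth points of convex functions and isomorphic characterizations of Hilbert spaces, *Proc. London Math. Soc.* 51 (1985), 113–126.

[9] Faragó, I., Karátson, J., *Numerical Solution of Nonlinear Elliptic Problems via Preconditioning Operators*, NOVA Science Publishers, 2002.

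[10] Galeati, L., Gubinelli, M., Noiseless regularisation by noise, *Rev. Mat. Iberoam.* 38 (2022); arXiv:2003.14264.

[11] Gerencsér, M., Regularisation by regular noise, *Stoch. Partial Differ. Equ. Anal. Comput.* 11 (2023).

[12] Gilbarg, D., Trudinger, N. S., *Elliptic Partial Differential Equations of Second Order*, 2nd edition, Springer, 1983.

[13] Gloria, A., Otto, F., An optimal variance estimate in stochastic homogenization of discrete elliptic equations, *Ann. Probab.* 39 (2011), 779–856.

[14] Goujaud, B., Taylor, A., Dieuleveut, A., Optimal first-order methods for convex functions with a quadratic upper bound, arXiv:2205.15033.

[15] Hunt, B. R., Sauer, T., Yorke, J. A., Prevalence: a translation-invariant "almost every" on infinite-dimensional spaces, *Bull. Amer. Math. Soc.* 27 (1992), 217–238.

[16] Karátson, J., Sobolev gradient preconditioning for elliptic reaction–diffusion problems with some nonsmooth nonlinearities, *J. Comput. Appl. Math.* 363 (2020).

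[17] Maz'ya, V., *Sobolev Spaces*, 2nd edition, Springer, 2011.

[18] Nesterov, Yu., Universal gradient methods for convex optimization problems, *Math. Program.* 152 (2015), 381–404.

[19] Neuberger, J. W., *Sobolev Gradients and Differential Equations*, 2nd edition, Springer, 2010.

[20] Spielman, D. A., Teng, S.-H., Smoothed analysis of algorithms: why the simplex algorithm usually takes polynomial time, *J. ACM* 51 (2004), 385–463.

[21] Winther, R., Some superlinear convergence results for the conjugate gradient method, *SIAM J. Numer. Anal.* 17 (1980), 14–17.
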